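# On stable leak localization from the inlet of a randomly perturbed pipe network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady-state leak localization normally relies on pressure sensors spread over the network. We show that nonlinear head loss allows one pressure sensor, at the inlet, to suffice in any topology. We consider a single pressure-dependent leak with an unknown leak function. The head losses are known power laws with exponent $\alpha>1$, the demands follow a known pattern, and the demand level and the inflow are metered. The inlet head is read in four steady states with the same leak flow, which must lie below an inverse-polynomial threshold. If the resistances and demands are randomly perturbed, then with high probability these readings determine the leak position, wherever it is along any pipe. The Lipschitz constant is polynomial in the network size, the parameter range, the inverse perturbation size and the inverse leak flow. For $\alpha=2$ the leak must lie on a loop, and this restriction cannot be dropped. In every nonplanar network, three preassigned states fail and our dependence on the leak flow is optimal.

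## 1. Introduction

A water utility can detect a leak from a mass balance, but it must find the leak before it can repair it. Model-based localization from steady states goes back to Pudar and Liggett [3]. Many methods match pressure residuals against first-order leak signatures [4]. These signatures can be almost collinear, even in a benchmark with 33 sensors [5]. It is therefore natural to ask how many sensors a network needs in principle, and how accurate they must be as the network grows.

Lindström et al. [2] localized a leak in a tree from exact pressure and flow data at every leaf, and analyzed noise for one pipe. Molnö and Sandberg [1] treated parallel pipes with sensors at both ends. They showed that one state leaves a candidate in every pipe, that a second state can isolate the leak, and that isolation fails for identical or linear pipes. They raised the general question of network structure and minimal sensor information, and left uncertainty for future work. The same authors have also written on structural conditions for general networks [6], in a paper that we have not been able to consult. Guarantees based on transients, such as [7], need fast sampling.

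Two further lines of work are relevant. Nonlinear networks with three terminals cannot be reduced to bounded size [8, 9], so few terminals can carry much information. Also, identical pipes rule out a guarantee for all parameter values. We therefore use smoothed analysis, due to Spielman and Teng [10]: the graph is arbitrary, and its parameters are slightly random.

In this paper, we treat the sensor question and the stability question together. We assume one pressure-dependent leak, known power-law head losses with exponent $\alpha>1$, and a known demand pattern. Our contributions are the following.

1. We prove that four inlet readings localize the leak in any connected network with randomly perturbed parameters (Theorem 1). At a small leak flow $\ell$, errors of size $\delta$ move the estimate by at most a polynomial times $\delta/\ell^2$. For $\alpha=2$ the bound is a polynomial times $\delta/\ell^3$, and the leak must lie on a loop. With high probability, the bound holds for all such positions simultaneously.
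2. We extend the bound to model errors (Corollary 1). For almost all parameters, exact inlet data at all demand levels determine a leak of any size, with the same restriction for $\alpha=2$ (Corollary 2).
3. We prove that in every nonplanar network three preassigned states are insufficient, and the power of $\ell$ cannot be improved (Theorem 2).
4. We show that for $\alpha=1$ the number of pressure sensors needed can grow linearly with the network (Theorem 3).

The idea is to use the leak as an uncalibrated pressure gauge: equal leak flows imply equal heads at the leak. Section 2 gives the model. Section 3 shows that this gauge reveals three numbers attached to the leak position. Section 4 proves that these numbers embed the network in $\mathbb R^3$ with polynomial distortion. Section 5 contains the impossibility results.

## 2. Network model and leak localization problem

The network is a connected graph with $m$ pipes and an inlet junction $s$. Parallel pipes are allowed, but each pipe has two distinct ends. A pipe that lies on no loop (cycle) is a *bridge*. Let $\Gamma$ be the set of all points on the pipes, and let $d$ be the path distance when every pipe has length one.

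Pipe $f$ is oriented from $f^-$ to $f^+$ and has the head loss function
$$U_f(q)=r_f|q|^{\alpha-1}q,\qquad r_f>0 .$$
We take $\alpha>1$, except in Theorem 3. The Hazen–Williams law has $\alpha=1.852$, and fully rough flow has $\alpha=2$. Each junction $v\ne s$ withdraws $\lambda b_v$, independently of pressure. Here $b_v\ge0$ is the *demand pattern* and $\lambda>0$ is the *demand level*.

Suppose that a leak at $p\in\Gamma$, at relative position $x$ in pipe $e$, discharges $\ell$. The steady state satisfies
$$
\begin{aligned}
h_{f^-}-h_{f^+}&=U_f(q_f),\qquad f\neq e,\\
h_{e^-}-h_{\rm leak}&=xU_e(q_e+\ell),\\
h_{\rm leak}-h_{e^+}&=(1-x)U_e(q_e),\\
\sum_{f^+=v}q_f-\sum_{f^-=v}q_f&=\lambda b_v+\ell\,\mathbf 1\{v=e^-\},\qquad v\ne s .
\end{aligned}\tag{1}
$$
These are the optimality conditions of a strictly convex problem, so the flows and head differences exist and are unique [11]. Write $h_{\rm in}=h_s$. The head drop $D_p(\lambda,\ell):=h_{\rm in}-h_{\rm leak}$ is continuous in $p$, and
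$$D_p(\lambda,\ell)=\lambda^\alpha D_p(1,\ell/\lambda).\tag{2}$$

As in [1, Section 5.3], the leak flow depends only on the head at the leak. We write this as $h_{\rm leak}=\psi(\ell)$, where the *leak function* $\psi$ is increasing and unknown. Thus
$$h_{\rm in}=\psi(\ell)+D_p(\lambda,\ell).\tag{3}$$

The operator knows the graph, $r$ and $b$, and measures $h_{\rm in}$, the inflow $q_{\rm in}$ and the level $\lambda$. One consumption meter is enough to give $\lambda$. The leak flow is then $\ell=q_{\rm in}-\lambda\sum_v b_v$.

**Problem 1.** Fix distinct levels $\lambda_1,\dots,\lambda_4>0$. At each level, adjust $h_{\rm in}$ so that the leak flow has the same value $\ell$. Find $p$ from the four inlet heads.

Since $\psi(\ell)$ is an unknown constant, the data distinguish $p$ from $p'$ by the amount
$$\operatorname{sep}_\ell(p,p'):=\min_{c\in\mathbb R}\ \max_i\big|D_p(\lambda_i,\ell)-D_{p'}(\lambda_i,\ell)-c\big| .$$

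**Assumption 1.** For some $N\ge\max(m,2)$, the parameters $r_e\in[1/N,N]$ and $b_v\in[0,N]$ are independent random variables with densities at most $N$.

**Remark 1.** For example, start from any resistances and demands that leave room in these ranges, and add independent uniform perturbations from $[0,1/N]$. The starting network may be symmetric, have dead ends, or contain stagnant pipes. The operator knows the perturbed values.

Fix a failure probability $\eta\in(0,1)$ and put $M=N/\eta$. We write $X\lesssim Y$ if $X\le M^CY$, where $C$ depends only on $\alpha$ and the four levels. A positive number $X$ is *moderate* if $X\lesssim1$ and $1/X\lesssim1$. Finally, let
$$k=2\ \text{ if }\alpha\ne2,\qquad k=3\ \text{ if }\alpha=2 .$$

## 3. Preliminary results on leak signatures

The *nominal state* has $\lambda=1$ and $\ell=0$. Let $\bar q$ be its flow and let $a(p)=D_p(1,0)$ be its head drop. We first show that no nominal flow is too small.

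**Lemma 1.**

1. Adding a leak of flow $\varepsilon$ changes the flow in each pipe section by at most $\varepsilon$.
2. In the leak-free network, move an amount $t>0$ of withdrawal from $u$ to $v$. If $u=s$, only add it at $v$. Then $h_u-h_v$ increases by at least $2^{1-\alpha}m^{-\alpha-1}t^\alpha\min_e r_e$.

*Proof.* In each section, the change of flow has the same sign as the change of head loss. Changes of head loss sum to zero around a cycle, so the change of flow has no directed cycle. It therefore decomposes into paths, from $s$ to $p$ with total flow $\varepsilon$ in the first case. This proves 1.

In the second case, let $\tilde q$, $\tilde U$ and $\tilde h$ denote the changes. Summation by parts gives
$$t(\tilde h_u-\tilde h_v)=\sum_f\tilde q_f\tilde U_f\ge 2^{1-\alpha}\sum_f r_f|\tilde q_f|^{\alpha+1}.$$
Some pipe at $v$ has $|\tilde q_f|\ge t/m$, which proves 2. ∎

**Lemma 2.** Under Assumption 1 there is a moderate $\gamma$ such that the event
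$$\mathcal G=\{\,|a(u)-a(v)|\ge\gamma\text{ for all distinct junctions }u,v\,\}$$
has probability at least $1-\eta/2$.

*Proof.* Fix all parameters except $b_u,b_v$, and fix $b_u+b_v$. If $u=s$, fix all parameters except $b_v$. By Lemma 1, the values of $b_v$ with $|a(u)-a(v)|<\gamma$ lie in an interval of length $2(\gamma Nm^{\alpha+1})^{1/\alpha}$. The joint density is at most $N^2$, and $b_u+b_v\in[0,2N]$. The probability for this pair is thus at most $4N^3(\gamma Nm^{\alpha+1})^{1/\alpha}$. Sum over the at most $N^2$ pairs, and take $\gamma=M^{-C}$ with $C$ large. ∎

On $\mathcal G$, we orient every pipe along its nominal flow and define
$$\Delta_e=a(e^+)-a(e^-),\qquad w_e=\Delta_e/\bar q_e .$$
The nominal flow has no directed cycle, so $\bar q_e\le\sum_v b_v\le N^2$. Also $\Delta_e=r_e\bar q_e^{\,\alpha}\ge\gamma$. Hence $\Delta_e$, $\bar q_e$ and $w_e$ are all moderate.

We use the standard projection formalism for linear networks [12, Chapter 2]. For functions on the pipes, put
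$$\langle y,z\rangle=\sum_e w_e\int_0^1y_e(x)z_e(x)\,dx .$$
A *circulation* is constant on each pipe and conserves mass at every junction. Let $\Pi$ be the orthogonal projection onto the circulations. Let $\chi_p$ be the signed indicator of a path from $s$ to $p$, and set
$$j_p=\chi_p-\Pi\chi_p,\qquad z_p=j_p^2/\bar q .$$
The function $j_p$ does not depend on the path. It is the unit current from $s$ to $p$ for the linear resistances $w$. The *signature* of $p$ is $S(p)=(a(p),R(p),T(p))$, where
$$R(p)=\|j_p\|^2,\qquad T(p)=\begin{cases}\langle z_p,j_p\rangle,&\alpha\ne2,\\ \|\Pi z_p\|^2,&\alpha=2.\end{cases}$$

**Lemma 3.** The following hold on $\mathcal G$.

1. On each pipe, $a$, $R$ and $T$ are polynomials in the relative position, of degrees at most $1$, $2$ and $4$. Their coefficients are $\lesssim1$ in modulus.
2. For $0<\varepsilon\le\frac12\min_e\bar q_e$,
$$
D_p(1,\varepsilon)=\begin{cases}
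a(p)+\alpha R(p)\varepsilon+\binom\alpha2T(p)\varepsilon^2+\varepsilon^3E_p(\varepsilon),&\alpha\ne2,\\[2pt]
a(p)+2R(p)\varepsilon+\langle z_p,j_p\rangle\varepsilon^2-T(p)\varepsilon^3+\varepsilon^4E_p(\varepsilon),&\alpha=2,
\end{cases}\tag{4}
$$
where $|E_p(\varepsilon)|\lesssim1$ and $|E_p(\varepsilon)-E_{p'}(\varepsilon)|\lesssim d(p,p')$.

*Proof.* 1. Let $p$ be at position $x$ in $e$. We may take $\chi_p=\chi_{e^-}+\mathbf 1_{[0,x]}$, with the last term supported on $e$. The projection of a function depends only on its pipe averages. Hence $j_p=J(x)+\mathbf 1_{[0,x]}$, where $J(x)$ is constant on each pipe and affine in $x$. The average of $j_p^n$ is $J_f^n$ on $f\ne e$, and
$$J_e^n+x\big((J_e+1)^n-J_e^n\big)$$
on $e$. Both have degree at most $n$, which gives the stated degrees. Since $\|\Pi\|\le1$ and $w,\bar q$ are moderate, $|S|\lesssim1$ for $x\in[0,1]$. The same bound follows for the coefficients.

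2\. By Lemma 1, all section flows are positive and moderate. Write the flow as $Q=\bar q+\varepsilon\chi_p+y$, with $y$ a circulation. Then (1) says that the vector of total pipe head losses has zero Euclidean projection onto the cycle space.

This equation is smooth in $(y,x,\varepsilon)$, and its partial derivatives up to order five are $\lesssim1$. Its Jacobian in $y$ is the compression of a diagonal matrix with moderate entries, so the inverse has norm $\lesssim1$. Implicit differentiation shows that the derivatives of $D_p(1,\varepsilon)$ in $(x,\varepsilon)$ up to order five are $\lesssim1$. Taylor's formula with integral remainder gives $|E_p|+|\partial_xE_p|\lesssim1$ on each pipe. The Lipschitz bound follows because $E_p$ is continuous at junctions.

To find the coefficients, put $Y=\bar q\,(Q/\bar q)^\alpha$, so that $wY$ is the head loss per unit relative length. The loop equations say $\Pi Y=0$. Hence
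$$D_p(1,\varepsilon)=\langle Y,\chi_p\rangle=\langle Y,j_p\rangle .$$
Expand $Q=\bar q+\varepsilon Q_1+\varepsilon^2Q_2+\varepsilon^3Q_3+\cdots$, where $Q_1-\chi_p$, $Q_2$ and $Q_3$ are circulations. Then
$$Y=\bar q+\varepsilon\alpha Q_1+\varepsilon^2\Big(\alpha Q_2+\tbinom\alpha2Q_1^2/\bar q\Big)+\cdots .$$
The equation $\Pi Y=0$ gives $Q_1=j_p$ and $Q_2=-\frac{\alpha-1}2\Pi z_p$. Since $j_p$ is orthogonal to circulations, we obtain the terms of (4) up to $\varepsilon^2$.

For $\alpha=2$, the cubic coefficient of $Y$ is $2Q_3+2j_pQ_2/\bar q$. Its inner product with $j_p$ is $2\langle Q_2,z_p\rangle=-\|\Pi z_p\|^2$. ∎

**Example 1.** Consider the parallel pipes of [1], with outlet demand $b$ and nominal head loss $\Delta$. At position $x$ in pipe $i$,
$$a=x\Delta,\qquad R=x^2\Delta/b+w_i\,x(1-x).$$
The first coordinate leaves one candidate in each pipe. The second separates the candidates when the pipes differ. The term $w_ix(1-x)$ is the one that appears for linear pipes in [1, Section 5.3].

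## 4. Sufficient conditions for stable leak isolation

We now show that $S$ separates points quantitatively. Changing one resistance normally changes the whole nominal state. However, we can change it together with the demands at the two ends of the pipe, so that every head stays fixed. Then only one of the numbers $w_e$ moves.

Accordingly, we regard $S$ as a function of the junction values of $a$ and of $w$, with $\bar q_f=\Delta_f/w_f$. Assumption 1 is in force in Lemmas 4–6.

**Lemma 4.** Let $e$ be a pipe and $F$ a measurable function of $(a,w)$. Suppose that, for fixed $a$ and $(w_f)_{f\ne e}$,
$$F=\frac{P(w_e)}{(w_e+\rho)^n},\qquad 0\le\rho\le\sum_{f\ne e}w_f,$$
where $P$ is a polynomial, and $n$ and $\deg P$ are bounded by an absolute constant. Let $c_F$ be the leading coefficient of $P$, with $c_F=0$ if $P=0$. Then $|F|\gtrsim|c_F|$ on $\mathcal G$, outside an event of probability at most $M^{-4}$.

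*Proof.* We first show that every measurable real function $\zeta$ of $a$ and $(w_f)_{f\ne e}$ satisfies
$$\mathbb P\big(\mathcal G,\ |w_e-\zeta|\le\theta\big)\lesssim\theta\qquad(\theta>0).\tag{5}$$

Let $W$ be the set of ends of $e$ other than $s$. Condition on $r_f$ for $f\ne e$ and on $b_v$ for $v\notin W$. The remaining variables $(r_e,b_W)$ have density at most $N^3$.

The mass balances outside $W\cup\{s\}$ do not involve $e$. Given $a_W$, they determine the other heads uniquely, by strict convexity. Thus $a$, $(w_f)_{f\ne e}$ and $\zeta$ are functions of $a_W$ alone.

Where the heads are distinct, the map
$$(w_e,a_W)\mapsto(r_e,a_W)\mapsto(r_e,b_W)$$
is smooth. Since $r_e=w_e^\alpha\Delta_e^{1-\alpha}$, the first Jacobian determinant is $\alpha r_e/w_e$. At fixed $r$ we have $\partial b/\partial a=L/\alpha$, where $L$ is the Laplacian with conductances $1/w_f$, grounded at $s$. The second determinant is therefore that of the Schur complement of $L/\alpha$ on $W$. It is at most $\prod_{v\in W}(L_{vv}/\alpha)$. Both determinants are $\lesssim1$ on $\mathcal G$.

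The event in (5) is the image of a set on which $|a_W|\lesssim1$ and $|w_e-\zeta(a_W)|\le\theta$. That set has volume $\lesssim\theta$, which proves (5).

Apply (5) to the ordered real parts of the zeros of $P$, with $\theta=M^{-C}$ and $C$ large. Outside an event of probability $M^{-4}$ we get $|P(w_e)|\ge|c_F|\theta^{\deg P}$. Finally, $w_e+\rho\lesssim1$. ∎

The coefficient $c_F$ can be read from the limit $w_e\to\infty$, in which the pipe is almost closed. In this limit we can compare two leak positions in any network.

**Lemma 5.** Let $e\ne e'$ be pipes, with $e$ not a bridge. On $\mathcal G$, outside an event of probability at most $3M^{-4}$,
$$d(p,p')\lesssim|S(p)-S(p')|\qquad\text{for all }p\in e,\ p'\in e'.\tag{6}$$

*Proof.* Let $e$ run from $u$ to $v$, and $e'$ from $u'$ to $v'$. Write $w,\Delta$ and $w',\Delta'$ for their data. We extend the polynomials of Lemma 3 to all real positions.

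*Step 1: dependence on $w$.* The network $\Gamma^0$ obtained by deleting $e$ is connected. A superscript $0$ denotes a quantity computed in $\Gamma^0$ with the same $w_f$.

Let $\omega$ be the circulation equal to $1$ on $e$ and to $j_u^0-j_v^0$ on $\Gamma^0$. Put $\rho=\|j_u^0-j_v^0\|^2\le\sum_{f\ne e}w_f$. The circulation $\omega$ is orthogonal to those of $\Gamma^0$, so
$$\Pi=\Pi^0+\frac{\langle\,\cdot\,,\omega\rangle}{w+\rho}\,\omega .\tag{7}$$
For $p'\in\Gamma^0$, let $\kappa(p')=\langle j^0_{p'},\omega\rangle$, which does not depend on $w$. For $p$ at position $x$ in $e$, (7) gives
$$j_p=j_u^0+\mathbf 1_{[0,x]}+t\omega,\quad t=-\frac{wx+\kappa(u)}{w+\rho},\qquad j_{p'}=j^0_{p'}-\frac{\kappa(p')}{w+\rho}\,\omega ,$$
and
$$R(p)=R^0(u)+wx-\frac{(wx+\kappa(u))^2}{w+\rho},\qquad R(p')=R^0(p')-\frac{\kappa(p')^2}{w+\rho}.\tag{8}$$
Also $1/\bar q_e=w/\Delta$. Hence the coefficients of $R$ and $T$, on both pipes, are polynomials of bounded degree in $w$ and $(w+\rho)^{-1}$.

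Now let $w\to\infty$ with $a$ and the other $w_f$ fixed. Constants in $O(\cdot)$ may depend on these fixed data. For $p'\in e'$, the current $j_{p'}$ is bounded, and it is $O(1/w)$ on $e$. Therefore the coefficients of $T$ on $e'$ are $O(1)$.

On $e$, take $x=\xi/w$ with $\xi$ bounded. Then $t=O(1/w)$, and for $n=2,3$,
$$\frac{w}{\bar q_e}\big[x(1+t)^n+(1-x)t^n\big]=\frac{w\xi}{\Delta}+O(1).$$
For $n=3$, the left side is the contribution of $e$ to $\langle z_p,j_p\rangle$. For $n=2$, it is the contribution of $e$ to $\langle z_p,\omega\rangle$. The other pipes contribute $O(1)$, and $\|\Pi^0z_p\|=O(1)$. Using (7) when $\alpha=2$, we find in both cases
$$T(p)=w\,(\xi/\Delta)^{k-1}+O(1).\tag{9}$$

*Step 2: a resultant.* Let $p_x$ be position $x$ in $e$. Let $p'_x$ be the position in the extended pipe $e'$ with the same value of $a$, namely
$$y(x)=\frac{a(u)+x\Delta-a(u')}{\Delta'} .$$
Define
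$$A(x)=R(p_x)-R(p'_x),\qquad B(x)=T(p_x)-T(p'_x).$$
Let $I\subseteq\{0,1\}$ index the ends of $e$ that are also ends of $e'$, and put $Z(x)=\prod_{i\in I}(x-i)$. For $i\in I$ we have $p_i=p_i'$. Thus $\tilde A=A/Z$ and $\tilde B=B/Z$ are polynomials.

Let $F$ be their Sylvester resultant, with formal degrees $2-|I|$ and $4-|I|$. By Step 1, $F$ has the form required in Lemma 4. The resultant is a combination of $\tilde A$ and $\tilde B$ with polynomial multipliers whose coefficients are minors of the Sylvester matrix. By Lemma 3, on $\mathcal G$,
$$|F|\,|Z(x)|\lesssim|A(x)|+|B(x)|,\qquad 0\le x\le1.\tag{10}$$

*Step 3: its leading coefficient.* Put
$$\phi_0=R^0(p'_0)-R^0(u),\qquad\phi_1=R^0(p'_1)-R^0(v).$$
By (8), $A/w\to x(1-x)$ coefficientwise as $w\to\infty$. For large $w$, the zeros of $A$ are therefore real, with $x_0\to0$ and $x_1\to1$. Also by (8), $A(\xi/w)\to\xi-\phi_0$ locally uniformly, so $wx_0\to\phi_0$. Now (9) gives
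$$|B(x_0)|/w\to|\phi_0/\Delta|^{k-1}.$$
Measuring positions from $v$ only changes the sign of $\bar q_e$ in this computation. It gives $|B(x_1)|/w\to|\phi_1/\Delta|^{k-1}$.

The zeros of $\tilde A$ are the $x_i$ with $i\notin I$, and $|Z(x_i)|\to1$ for these. The leading coefficient $A_2$ of $\tilde A$ satisfies $A_2/w\to-1$. Since $F=A_2^{4-|I|}\prod_{i\notin I}\tilde B(x_i)$,
$$\frac{|F|}{w^{6-2|I|}}\to\prod_{i\notin I}|\phi_i/\Delta|^{k-1}.\tag{11}$$
Whenever this product is nonzero, it equals $|c_F|$. An empty product is $1$.

*Step 4: the numbers $\phi_i$ are not small.* Let $i\notin I$ and $y_i=y(i)$. The junction $p_i$ differs from $u'$ and $v'$, so $|y_i|$ and $|1-y_i|$ are at least $\gamma/\Delta'$. Regard $\phi_i$ as a function of $w'$.

If $e'$ is not a bridge of $\Gamma^0$, apply (8) to the pipe $e'$ in $\Gamma^0$. It shows that $(w'+\rho')\phi_i$ is a quadratic in $w'$ with leading coefficient $y_i(1-y_i)$. Here $\rho'$ is the analogue of $\rho$.

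If $e'$ is a bridge of $\Gamma^0$, then $R^0$ at any point is a constant plus $w'$ times the fraction of $e'$ between $s$ and that point. So $\phi_i$ is affine in $w'$, with slope $\pm y_i$ or $\pm(1-y_i)$.

In either case, Lemma 4 for $e'$ gives $|\phi_i|\gtrsim1$. Then (11) and Lemma 4 for $e$ give $|F|\gtrsim1$. We have used Lemma 4 at most three times.

*Step 5: conclusion.* Let $p=p_x$ with $x\in[0,1]$, let $p'$ be at position $y\in[0,1]$ in $e'$, and put $\sigma=|S(p)-S(p')|$. The first coordinate gives $|y-y(x)|\le\sigma/\Delta'$. By Lemma 3, $|A(x)|+|B(x)|\lesssim\sigma$. Thus (10) yields $|Z(x)|\lesssim\sigma$.

If $I$ is empty, then $\sigma\gtrsim1$, and (6) follows from $d\le m$. Otherwise $|Z(x)|\ge\frac12\min_{i\in I}|x-i|$, so $p$ is within distance $\lesssim\sigma$ of a common end of the two pipes. The first coordinate shows that $p'$ is within distance $\lesssim\sigma$ of the same end. ∎

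**Lemma 6.** If $\alpha\ne2$, the conclusion of Lemma 5 also holds when $e\ne e'$ are both bridges.

*Proof.* We keep the notation above. Demands are nonnegative, so both bridges point away from $s$.

Suppose first that one bridge, say $e'$, lies beyond the other. Every junction except $s$ has an incoming pipe. Going upstream from $u'$ therefore leads through $v$ to $s$, and $a(p)\le a(v)\le a(u')\le a(p')$. This gives $\sigma\ge\gamma\,d(p,p')$ if $v=u'$, and $\sigma\ge\gamma$ otherwise.

Now suppose that neither lies beyond the other. Then $j_u$ and $j_{u'}$ vanish on both bridges, and $S(u)$, $S(u')$ do not depend on $w,w'$. With $\tau=w/\Delta$ and $\tau'=w'/\Delta'$,
$$S(p)=S(u)+x\Delta\,(1,\tau,\tau^2),\qquad S(p')=S(u')+y\Delta'\,(1,\tau',\tau'^2).$$

If $u=u'$, Lemma 4 gives $|\tau-\tau'|\gtrsim1$. The first two coordinates then give $x+y\lesssim\sigma$.

If $u\ne u'$, write $S(u)-S(u')=(a_*,R_*,T_*)$, where $|a_*|\ge\gamma$. The vector $\nu=(\tau\tau',-\tau-\tau',1)$ is orthogonal to both segments, so
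$$\nu\cdot\big(S(p)-S(p')\big)=\tau(\tau'a_*-R_*)+T_*-\tau'R_* .$$
Lemma 4 for $e'$ gives $|\tau'a_*-R_*|\gtrsim1$. Lemma 4 for $e$ then shows that the right side is $\gtrsim1$ in modulus. Since $|\nu|\lesssim1$, we get $\sigma\gtrsim1$. ∎

We can now prove the main result.

**Theorem 1.** Let $\alpha>1$, and let $\lambda_1,\dots,\lambda_4>0$ be distinct. There is a constant $C$, depending only on these numbers, with the following property. Take any connected network satisfying Assumption 1, any $\eta\in(0,1)$, and $K=(N/\eta)^C$. With probability at least $1-\eta$,
$$\operatorname{sep}_\ell(p,p')\ \ge\ \frac{\ell^{\,k}}{K}\,d(p,p')\tag{12}$$
for all $0<\ell\le1/K$ and all $p,p'\in\Gamma$. If $\alpha=2$, we require that $p$ lies on a loop, while $p'$ remains arbitrary.

*Proof.* For two points in the same pipe, $|a(p)-a(p')|\ge\gamma\,d(p,p')$ on $\mathcal G$. For the other pairs, apply Lemmas 5 and 6. The total failure probability is at most $\eta/2+\frac32m^2M^{-4}<\eta$. Outside this event, (6) holds for all the pairs in the statement.

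Write $[X]$ for the value of $X$ at $p$ minus its value at $p'$. If $C$ is large, (4) applies with $\varepsilon=\ell/\lambda_i$. By (2), for any $c$,
$$[D(\lambda_i,\ell)]-c=c'+[a]\lambda_i^\alpha+\alpha\ell[R]\lambda_i^{\alpha-1}+\beta\ell^k[T]\lambda_i^{\alpha-k}+\ell^{k+1}\lambda_i^{\alpha-k-1}[E(\ell/\lambda_i)].\tag{13}$$
For $\alpha\ne2$, here $\beta=\binom\alpha2$ and $c'=-c$. For $\alpha=2$, we have $\beta=-1$ and $c'=\ell^2[\langle z,j\rangle]-c$. In both cases $\beta\neq0$ and $c'$ does not depend on $i$.

The exponents $0,\alpha,\alpha-1,\alpha-k$ are distinct. By Descartes' rule of signs, a nonzero combination of four distinct real powers has at most three positive zeros. The matrix of these powers at $\lambda_1,\dots,\lambda_4$ is therefore invertible. Solving (13), and using $\ell\le1$ and Lemma 3, we get
$$\ell^k|S(p)-S(p')|\lesssim\operatorname{sep}_\ell(p,p')+\ell^{k+1}d(p,p').$$
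By (6), there is $C'$ such that
$$\ell^kd(p,p')\le M^{C'}\big(\operatorname{sep}_\ell(p,p')+\ell^{k+1}d(p,p')\big).$$
For $\ell\le\frac12M^{-C'}$, the last term is absorbed by the left side. This proves (12). ∎

The estimate tolerates errors in the model as well as in the sensor.

**Corollary 1.** After enlarging $C$, the following holds on the event of Theorem 1. Let the leak be at $p$, on a loop if $\alpha=2$. Let $\ell\le1/K$ and $\delta\le\ell/2$, and let $\psi$ be $\Lambda$-Lipschitz on $[\ell/2,3\ell/2]$. Suppose that in state $i$ the true resistances, withdrawals and leak flow are within $\delta$ of $r_e$, $\lambda_ib_v$ and $\ell$. Suppose also that the reading $\hat h_i$ is within $\delta$ of the inlet head. Then every minimizer $\hat p\in\Gamma$ of
$$\min_c\max_i|\hat h_i-D_{\hat p}(\lambda_i,\ell)-c|$$
satisfies
$$d(\hat p,p)\le K(1+\Lambda)\,\delta/\ell^k .$$

*Proof.* The implicit differentiation in Lemma 3 applies equally to the resistances and withdrawals. It bounds the first derivatives of the flows and of $D_p$ by a power of $M$, as long as each section flow stays within $\lambda_i\bar q_e/2$ of $\lambda_i\bar q_e$. For large $C$, this same bound keeps the flows in that range along the segment from the assumed parameters to the true ones.

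By (3), the residual at $p$ with $c=\psi(\ell)$ is thus $\lesssim(1+\Lambda)\delta$. The residual at $\hat p$ is no larger, so $\operatorname{sep}_\ell(p,\hat p)\lesssim(1+\Lambda)\delta$. Apply (12) and enlarge $C$. ∎

**Corollary 2.** Fix a connected graph and $\alpha>1$. For Lebesgue-almost every positive $(r,b)$, the set of all data points $(\lambda,h_{\rm in},q_{\rm in})$ determines the position and the leak function of any single leak. If $\alpha=2$, the leak is assumed to lie on a loop.

*Proof.* Use the uniform distributions in Assumption 1. Let $\eta\to0$ and then $N\to\infty$. Almost every $(r,b)$ satisfies (12) for some finite $K$. Given any leak flow $\ell>0$ in the data, use the levels $t\lambda_i$ with $t\ge K\ell$. By (2) and (12), these four states determine $p$. Then (3) determines $\psi$. ∎

**Remark 2.** If $\ell$ is moderate and $\Lambda\lesssim1$, then $O(\log(N/\eta))$ digits of accuracy locate the leak to any fixed fraction of a pipe. This does not conflict with the sensor necessity result in [1, Section 3], which concerns one state and uses no leak function.

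## 5. Impossible cases

We use the following consequence of Kuratowski's theorem and the van Kampen–Flores theorem [13, Chapter 5].

> Every continuous map from a nonplanar graph to $\mathbb R^2$ takes the same value at two points that lie on vertex-disjoint edges of a subdivided $K_5$ or $K_{3,3}$.

Such points lie on loops, and their distance is at least $1$.

### 5.1 Fewer states or less precision

**Theorem 2.** Let the network be nonplanar, with $\alpha>1$ and arbitrary $r$ and $b$.

1. For any three preassigned states $(\lambda_i,\ell_i)$ and any leak function $\psi$, there are $p,p'$ with $d(p,p')\ge1$ and a constant $c$ such that the leaks $(p,\psi)$ and $(p',\psi+c)$ give the same three inlet heads.
2. If no nominal flow vanishes, there are $p,p'$ on loops with $d(p,p')\ge1$ and $\operatorname{sep}_\ell(p,p')=O(\ell^k)$ as $\ell\to0$. This remains true for any fixed finite set of demand levels.

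*Proof.* 1. Apply the quoted result to the map
$$p\mapsto\big(D_p(\lambda_i,\ell_i)-D_p(\lambda_1,\ell_1)\big)_{i=2,3}.$$
For the resulting pair, $D_p-D_{p'}$ has the same value $c$ in all three states. Now use (3).

2\. Apply the quoted result to $p\mapsto(a(p),R(p))$. Expansion (13) holds whenever the nominal flows are nonzero, with constants depending on the network. Here $[a]=[R]=0$, and we choose $c$ so that $c'=0$. ∎

### 5.2 Linear head loss

For $\alpha=1$, the term $\ell R\lambda^{\alpha-1}$ in (13) does not depend on $\lambda$. The leak function can then absorb it, as happens for parallel pipes in [1, Section 5.3].

**Theorem 3.** Let $\alpha=1$. For every $n$ there is a network with $9n$ pipes, none of them parallel, with the following property. For all $r,b$ and any fewer than $n$ additional pressure sensors at junctions, two leaks at distance at least $1$, with suitable increasing leak functions, give identical readings in all states.

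*Proof.* Join $n$ copies of $K_{3,3}$ in a chain. The first copy is entered at $s$, and the exit junction of each copy is the entry junction of the next. Some copy has no sensor except possibly at its entry. Let $o$ be its exit, and let $p$ range over this copy.

Take $w=r$. By superposition, $D_p=\lambda a(p)+\ell R(p)$. Head drops to upstream sensors do not depend on $p$. Those to downstream sensors depend on $p$ only through $\ell\langle j_p,j_o\rangle$.

Apply the quoted result to $p\mapsto(a(p),\langle j_p,j_o\rangle)$, and label the resulting pair so that $R(p)\ge R(p')$. For any increasing $\psi$, the leak at $p$ with function $\psi$ gives the same readings as the leak at $p'$ with function $\psi(\ell)+(R(p)-R(p'))\ell$. ∎

### 5.3 Quadratic head loss on branches

**Example 2.** Let $\alpha=2$. Take pipes $su$, $uv$ and $sv'$ with resistances $1$, $6$ and $6$. Let $b_u=2$, $b_v=1$ and $b_{v'}=2$. For the midpoints $p$ of $uv$ and $p'$ of $sv'$,
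$$D_p=(3\lambda+\ell)^2+3(\lambda+\ell)^2,\qquad D_{p'}=3(2\lambda+\ell)^2 .$$
Hence $D_p-D_{p'}=\ell^2$. The leaks $(p,\psi)$ and $(p',\psi+\ell^2)$ give the same data in every state. If the first is an orifice, then so is the second.

The images of the two pipes in the $(a,R)$ plane are segments that cross with slopes $1$ and $1/2$. The ambiguity therefore survives small changes of $r$ and $b$, and the restriction for $\alpha=2$ in Theorem 1 cannot be dropped.

## 6. Conclusions

Under the model of Section 2 and a small random perturbation, one pressure sensor and four steady states localize a small leak with polynomial conditioning in any connected network. For $\alpha=2$ this holds for leaks on loops. In nonplanar networks, neither the number of preassigned states nor the power of the leak flow can be reduced. With linear head loss, the number of sensors needed can be proportional to the size of the network.

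The result concerns well-posedness, and we make no claim about accuracy in the field. We have not optimized the exponent $C$, and the proof gives a large one. The resistances and the demand pattern must be known to inverse-polynomial accuracy. It remains open whether polynomial stability holds for leaks large enough to reverse pipe flows, or for several simultaneous leaks.
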